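# Strong Formulations for Fair Regression: Compression and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong convex relaxation of Deza, Gómez and Atamtürk for fair regression with $m$ observations and $\ell$ thresholds has size $\Theta(m\ell)$. We study how far it can be compressed when $2\le \ell\le m$. For least squares with equally spaced thresholds, we give a second-order cone formulation of size $O(m\log\ell\,\log\log(1/\eta))$. It reproduces the relaxation up to an error of $\eta$ per observation in the loss, in units of the squared spacing. Conversely, for $\eta$ below an absolute constant, describing the underlying convex hull to this accuracy by linear and quadratic constraints requires size $\Omega(m\log\ell)$, even with binary variables. For piecewise linear losses that depend on the response only through an affine term, we give an exact linear formulation of near-linear size for arbitrary thresholds. Finally, an exact least squares formulation that retains the loss of each observation needs at least $m\ell$ three-dimensional second-order cones.

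## 1 Introduction

Demographic parity compares the distribution of a model's predictions across groups. In regression it is usually imposed on a grid of thresholds (Agarwal et al., 2019). Deza et al. (2024) model this requirement with indicator variables and convexify the indicators of each observation jointly with its loss. Their relaxation serves as an estimator, as the starting point of a local search, and as the bound in a branch-and-bound method.

The relaxation has a nonlinear term for every observation and every interval between thresholds. With as many thresholds as observations, its size is therefore quadratic. However, the training problem uses these terms only through the total loss and the number of predictions of each group above each threshold. We determine how much this aggregation can save.

### 1.1 Problem Statement

Consider data $(\boldsymbol x_i,y_i,a_i)$, $i\in[m]$, with $m_a$ observations in group $a\in\{0,1\}$, and thresholds $b_1<\dots<b_\ell$, where $\ell\ge2$. We assume that the loss $\mathcal L(v,y)$ is the sum of a convex function $\psi(v)$ and a term that is affine in $v$. This covers least squares, with $\psi(v)=v^2$, and logistic regression, with $\psi(v)=\ln(1+e^v)$.

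Let $I_0=(-\infty,b_1]$, $I_j=[b_j,b_{j+1}]$ and $I_\ell=[b_\ell,\infty)$. Let $\boldsymbol 1_j\in\{0,1\}^\ell$ consist of $j$ ones followed by zeros. Deza et al. (2024, Proposition 4) describe the closed convex hull of
$$X=\bigcup_{j=0}^{\ell}\{(v,\boldsymbol 1_j,s): v\in I_j,\ s\ge\psi(v)\}$$
using $\ell+1$ perspective terms. We study the aggregated set
$$Y_m=\Big\{\Big(\boldsymbol v,\ \sum_{i}\boldsymbol z_i,\ \sum_i s_i\Big):(v_i,\boldsymbol z_i,s_i)\in X,\ i\in[m]\Big\},$$
whose points we write as $(\boldsymbol v,\boldsymbol N,s)$.

Replacing $X$ by $\operatorname{cl\,conv}X$ in this definition gives $\operatorname{cl\,conv}Y_m$. Indeed, convex hulls commute with products and linear maps, and the image is closed because $\boldsymbol z_i$ is bounded and $s_i\ge\psi(v_i)$. This hull is the epigraph of a convex function $\Phi_m(\boldsymbol v,\boldsymbol N)$. Up to a term affine in $\boldsymbol w$, the strong relaxation is
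$$\min_{\boldsymbol w,\boldsymbol N^0,\boldsymbol N^1}\ \sum_{a=0}^1\Phi_{m_a}\big((\boldsymbol w^\top\boldsymbol x_i)_{i:a_i=a},\boldsymbol N^a\big)+\lambda\max_{j\in[\ell]}\Big\{\frac{N^1_j}{m_1}-\frac{N^0_j+N^1_j}{m}\Big\}.\tag{1}$$
The two-sided and constrained versions use the same functions $\Phi_{m_a}$.

A *formulation* is a finite system of linear and second-order cone constraints, possibly with auxiliary variables. Its *size* is the total number of variables, constraints and nonzero coefficients. It is *$\eta$-accurate* for $Y_m$ if its projection $R$ satisfies
$$\operatorname{cl\,conv}Y_m\ \subseteq\ R\ \subseteq\ \operatorname{cl\,conv}Y_m-(\boldsymbol 0,\boldsymbol 0,m\eta).$$
Using such formulations in (1) leaves the feasible points unchanged and lowers the objective at each of them by at most $m\eta$.

### 1.2 Related work

Logarithmic formulations of disjunctions (Vielma and Nemhauser, 2011) reduce the number of binary variables, but would keep order $m\ell$ continuous variables here. Similarly, the stochastic dominance formulations of Luedtke (2008) have few constraints but a variable for every pair of outcomes. Recent work on related regression models bounds the number of branch-and-bound nodes (Meng et al., 2026). We know of no $o(m\ell)$ formulation of (1).

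Our closest predecessors are the sorting network formulations of Goemans (2015) and Kaibel and Pashkovich (2011), and the convexification of permutation-invariant sets by Kim et al. (2022). We use their ideas to reduce to sorted vectors. This reduction leaves the $m\ell$ interactions between observations and thresholds, and removing those is our main task.

The interactions form a discrete Legendre transform, which can be computed in linear time (Aggarwal et al., 1987; Lucet, 1997). A fast algorithm does not by itself give a small formulation. Our construction lets distant regions share variables, an idea that Kwan et al. (2022) use for low-dimensional polytopes. Its layers resemble those of a merging network (Batcher, 1968).

Our first lower bound counts connected components, following Ben-Or (1983). The second uses slack factorizations (Gouveia et al., 2013) and, like Fawzi (2019), orthogonality of $2\times2$ positive semidefinite matrices.

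### 1.3 Contributions and Outline

**Contributions.** Let $2\le\ell\le m$.

1. For least squares with unit spacing, $Y_m$ has an $\eta$-accurate formulation of size $O(m\log\ell\,\log\log(1/\eta))$. Unequal integer gaps cost a factor at most quadratic in their bit length (Proposition 4).
2. For least squares with unit spacing and every sufficiently small fixed $\eta>0$, the optimal size is $\Theta(m\log\ell)$ (Propositions 4 and 5). The lower bound treats the predictions as free variables, as the convexification of Deza et al. does.
3. For arbitrary thresholds and piecewise linear $\psi$ with $O(\ell)$ breakpoints, there is an exact linear formulation of size $O(m\log\ell)$. The same size suffices for logistic regression at any fixed accuracy (Proposition 3 and Remark 1).
4. For least squares, an exact formulation that retains the individual losses $s_i$ needs at least $m\ell$ three-dimensional cones (Proposition 6). Deza et al. use $m(\ell+1)$.

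**Outline.** We construct the formulations in §2 and prove the lower bounds in §3. In §4 we treat the mixed-integer problem.

## 2 Compact formulations

The observations can be split into blocks, since $\boldsymbol N$ and $s$ are sums over observations. Combining $\eta$-accurate formulations of the blocks gives an $\eta$-accurate formulation of $Y_m$. We therefore consider one block of $k$ observations.

### 2.1 A dual description

For $\boldsymbol\Lambda\in\mathbb R^\ell$, put $\Lambda_0=0$ and $N_{\ell+1}=0$, and define
$$\boldsymbol\Lambda[\boldsymbol N]=\sum_{j=1}^\ell\Lambda_j(N_j-N_{j+1}),\qquad h_{\boldsymbol\Lambda}(\theta)=\max_{0\le j\le\ell}\ \sup_{u\in I_j}\{\theta u-\psi(u)-\Lambda_j\},$$
$$D=\Big\{(\boldsymbol\theta,\boldsymbol\Lambda,T):\ \theta_1\le\dots\le\theta_k,\ \ T\ge\sum_{i=1}^k h_{\boldsymbol\Lambda}(\theta_i)\Big\}.$$

**Proposition 1.** *Suppose that $D\subseteq D'\subseteq D-(\boldsymbol0,\boldsymbol0,k\eta)$. Suppose also that $D'$ has a formulation of size $\sigma$ with a solution interior to all its second-order cones. Then $Y_k$ has an $\eta$-accurate formulation of size $O(\sigma+k\log 2k)$ with the same number of cones.*

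*Proof.* The inequality $s\ge\boldsymbol\theta^\top\boldsymbol v-\boldsymbol\Lambda[\boldsymbol N]-T$ is valid for $Y_k$ exactly when $T\ge\sum_ih_{\boldsymbol\Lambda}(\theta_i)$. A closed proper convex function is the supremum of its affine minorants. By the rearrangement inequality,
$$\Phi_k(\boldsymbol v,\boldsymbol N)=\sup_{D}\{\boldsymbol\theta^\top\boldsymbol v^\uparrow-\boldsymbol\Lambda[\boldsymbol N]-T\},$$
where $\boldsymbol v^\uparrow$ is $\boldsymbol v$ sorted increasingly. Define
$$\Psi(\hat{\boldsymbol v},\boldsymbol N)=\sup_{D'}\{\boldsymbol\theta^\top\hat{\boldsymbol v}-\boldsymbol\Lambda[\boldsymbol N]-T\}-k\eta.$$
Then $\Psi(\boldsymbol v^\uparrow,\boldsymbol N)$ lies between $\Phi_k(\boldsymbol v,\boldsymbol N)-k\eta$ and $\Phi_k(\boldsymbol v,\boldsymbol N)$. The interior solution gives strong conic duality, with dual attainment whenever the supremum is finite. Transposing the system for $D'$ thus gives a formulation of size $O(\sigma)$ for the epigraph of $\Psi$.

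Take a sorting network with $O(k\log 2k)$ comparators (Ajtai et al., 1983), with input $\boldsymbol v$ and output $\hat{\boldsymbol v}$. Relax each comparator $(u,u')\mapsto(u_-,u_+)$ to
$$u_-+u_+=u+u',\qquad u_-\le u,\qquad u_-\le u'.$$
The output $\hat{\boldsymbol v}=\boldsymbol v^\uparrow$ is feasible.

Given a sorted $\boldsymbol\theta$, permute it into the same order as $\boldsymbol v$ and run the exact network on it. No comparator decreases its inner product with the relaxed vector. Hence $\boldsymbol\theta^\top\hat{\boldsymbol v}\ge\boldsymbol\theta^\top\boldsymbol v^\uparrow$ for every feasible output. The relaxed network together with $s\ge\Psi(\hat{\boldsymbol v},\boldsymbol N)$ therefore describes $s\ge\Psi(\boldsymbol v^\uparrow,\boldsymbol N)$. ∎

### 2.2 Lines below points

The following system says that $K$ variable lines with sorted slopes lie below $K$ points of variable height. It has $K^2$ inequalities in $3K$ variables.

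**Proposition 2.** *The set of $(\boldsymbol\theta,\boldsymbol t,\boldsymbol c)$ satisfying*
$$\theta_0\le\dots\le\theta_{K-1},\qquad t_i+c_j-j\theta_i\ge0\quad(0\le i,j<K)\tag{2}$$
*has a linear formulation of size $O(K\log 2K)$.*

*Proof.* By adding unused lines and points, we may assume that $K\ge2$ is a power of two. For $W=1,2,4,\dots,K$, partition $\mathbb Z^2$ into the aligned $W\times W$ squares, which we call *$W$-cells*. The grid $\{0,\dots,K-1\}^2$ is one $K$-cell.

A *sheet* on a cell is a function of the form $(i,j)\mapsto t_i+c_j-j\theta_i$, with no ordering required. A sheet is *separated* if there are $\alpha,\beta$ such that, on the cell,
$$j\theta_i-t_i\le\alpha+\beta j\le c_j.$$
Equivalently, it is the sum of a nonnegative function of $j$ and a nonnegative function that is affine in $j$ for each $i$. Separated sheets are nonnegative and form a convex cone. On a $W$-cell, separation takes at most $3W$ inequalities, because the left inequality is needed only at the two extreme values of $j$.

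**The formulation.** Keep the ordering constraints in (2), and let $F_K$ be the sheet in (2). For $W<K$, introduce a function $F_W$ on the grid that is a sheet on each $W$-cell. Cells that differ by a multiple of $(8W,-8W)$ use the same $3W$ variables, in local coordinates. Impose
$$F_1\ge0,\qquad F_{2W}-F_W\text{ is separated on every $W$-cell of the grid}\quad(W<K).\tag{3}$$

The grid has fewer than $2K/W$ antidiagonals of $W$-cells. Each carries at most $8$ distinct sheets of $F_W$ and at most $16$ distinct separation conditions. Every inequality has $O(1)$ nonzero coefficients. Each level thus has size $O(K)$, and the total is $O(K\log K)$.

Summing (3) over the levels gives $F_K\ge0$, so (3) implies (2).

**Reduction to hinges.** For the converse, note that the sheets $F_K$ for which (3) is solvable form a convex cone. This cone contains all sheets separated on the grid, as is seen by taking $F_W=0$ for $W<K$. Define
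$$H(x,y)=\begin{cases}y_+&x\le0,\\(-y)_+&x>0.\end{cases}$$
Since $H(x,y)=y_+-\mathbb 1(x>0)y$, its translates are sheets.

Assume (2), and let $\phi(\theta)=\max_j(j\theta-c_j)$. Let $U_j$ be the maximum of the concave function $j\theta-\phi(\theta)$ over $[\theta_0,\theta_{K-1}]$. Then $t_i\ge\phi(\theta_i)$ and $c_j\ge U_j$, and
$$F_K(i,j)=\big(t_i-\phi(\theta_i)\big)+(c_j-U_j)+\int_{\theta_0}^{\theta_i}(\phi'(\theta)-j)_+\,d\theta+\int_{\theta_i}^{\theta_{K-1}}(j-\phi'(\theta))_+\,d\theta.$$
The first two terms form a separated sheet. For almost every $\theta\in(\theta_a,\theta_{a+1})$, the integrand is $H(p-q)$, where $p=(i,j)$ and $q=(a,\phi'(\theta))$ is a grid point. It therefore suffices to solve (3) when $F_K(p)=H(p-q)$.

**Solving (3) for a hinge.** Call $(P,Q)=\lfloor p/W\rfloor-\lfloor q/W\rfloor$ the *offset* of the $W$-cell containing $p$. Define, on all of $\mathbb Z^2$,
$$F_W(p)=\begin{cases}0&|P+Q|>2,\\ H\big(p-q+\nu(8W,-8W)\big)&|P+Q|\le2\text{ and }|Q-8\nu|\le2\text{ for some }\nu\in\mathbb Z,\\ 2W&\text{otherwise.}\end{cases}$$
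This function is nonnegative, has the required period, and is a sheet on each $W$-cell. For $W=K$ it equals $H(p-q)$ on the grid. We use two observations.

(a) *If $(P,Q)\ne(0,0)$, then $H(p-q)$ is separated on the cell.* If $P\neq0$, it depends only on $j$. If $Q\ne0$, it is affine in $j$ for each $i$.

(b) *If $|Q|\le2$, then $4W-H(p-q)$ is separated on the cell.* For a nonzero offset, use the argument of (a) and the bound $H<3W$. For the zero offset, write $(x,y)=p-q$ and
$$4W-H=(2W-y_+)+(2W+\mathbb 1(x>0)y).$$

Now fix a $W$-cell. The offset $(P',Q')$ of its parent $2W$-cell satisfies $|P-2P'|\le1$ and $|Q-2Q'|\le1$. After translating by a multiple of $(16W,-16W)$, we may assume $|Q'|\le4$. Then $F_{2W}$ equals $0$, $4W$ or $H(p-q)$ on the cell.

If $|P+Q|>2$, then $F_W=0$, and the difference is separated by (a). Otherwise $|P'+Q'|\le2$. In that case $F_{2W}=H(p-q)$ if $|Q'|\le2$, and $F_{2W}=4W$ if not. Three cases remain.

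- **Case $|Q|\le2$.** Both functions equal $H(p-q)$, so the difference is zero.
- **Case $3\le|Q|\le5$.** Here $F_W=2W$, and $P,Q$ are nonzero with opposite signs. Thus $H(p-q)=|y|>2W$. For either form of $F_{2W}$, the difference is a nonnegative function of $j$.
- **Case $|Q|\ge6$.** Here $|Q'|\ge3$, so $F_{2W}=4W$. The difference is either $2W$ or a translate of a sheet covered by (b).

Hence (3) holds. ∎

**Corollary 1.** *Fix $u_1<\dots<u_G$ with $G\ge\max\{2,k\}$, and let $\phi_{\boldsymbol c}(\theta)=\max_g(u_g\theta-c_g)$. Let $\boldsymbol c$ and $\theta_1\le\dots\le\theta_k$ be variables.*

*(i) The constraint $T\ge\sum_i\phi_{\boldsymbol c}(\theta_i)$ has a linear formulation of size $O(G\log G)$.*

*(ii) If the gaps $\beta_g=u_{g+1}-u_g$ are integers smaller than $2^B$, the constraints $t_i\ge\phi_{\boldsymbol c}(\theta_i)$, $i\in[k]$, have one of size $O(BG\log G)$.*

*Proof.* Introduce $\gamma$ and $\tau_1\le\dots\le\tau_{G-1}$ with $c_g\ge\gamma+\sum_{h<g}\beta_h\tau_h$ for all $g$. Throughout, prefix sums are stored in running variables to keep the system sparse. Then
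$$\phi_{\boldsymbol c}(\theta)\le u_1\theta-\gamma+\sum_g\beta_g(\theta-\tau_g)_+.$$
Equality holds for all $\theta$ when $\gamma$ and $\boldsymbol\tau$ are the initial value and slopes of the lower convex envelope of the points $(u_g,c_g)$. We may therefore replace $\phi_{\boldsymbol c}$ by the right-hand side.

For (i), it suffices to model $r_g\ge\sum_i(\theta_i-\tau_g)_+$ for all $g$. This sum equals $\max_{0\le j\le k}(S_j-j\tau_g)$, where $S_j$ is the sum of the last $j$ entries of $\boldsymbol\theta$. Proposition 2 applies, with the slopes $-\tau_g$ in reverse order.

For (ii), expand each $\beta_g$ in binary. We obtain $B$ sums $\sum_{g\in E}(\theta_i-\tau_g)_+$ with positive weights. Each equals $\max_{0\le j\le|E|}(j\theta_i-S_j^E)$, where $S_j^E$ is the sum of the first $j$ of the $\tau_g$ with $g\in E$. Apply Proposition 2 to each sum. ∎

### 2.3 Piecewise linear losses

**Proposition 3.** *Let $\psi$ be convex and piecewise linear, and let its breakpoints and the thresholds comprise $G$ points in total. Then $\operatorname{cl\,conv}Y_m$ has an exact linear formulation of size $O((m+G)\log G)$.*

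*Proof.* Let $u_1<\dots<u_G$ be these points, and use $\lceil m/G\rceil$ blocks of at most $G$ observations. The value $h_{\boldsymbol\Lambda}(\theta)$ is finite exactly when $\theta$ lies between the extreme slopes of $\psi$. In that case each supremum defining it is attained at some $u_g$.

Thus $D$ is described by these bounds on the sorted vector $\boldsymbol\theta$, the constraints $c_g\le\psi(u_g)+\Lambda_j$ for $u_g\in I_j$, and $T\ge\sum_i\phi_{\boldsymbol c}(\theta_i)$. Apply Corollary 1(i) and Proposition 1 with $\eta=0$. ∎

**Remark 1.** For the logistic loss and $0<\eta\le1/2$, take the maximum of the two asymptotes and the tangents on a mesh of width $\sqrt\eta$ in $[-\ln(1/\eta),\ln(1/\eta)]$. This function lies between $\psi-\eta$ and $\psi$ on all of $\mathbb R$. Proposition 3 then gives an $\eta$-accurate linear formulation for arbitrary thresholds, with $G=\ell+O(\eta^{-1/2}\log(1/\eta))$.

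### 2.4 Least squares

For least squares, the dependence on $\eta$ can be made doubly logarithmic. The idea is to let one cone per observation serve translates of the same interval at many thresholds.

**Proposition 4.** *Let $\psi(v)=v^2$, $2\le\ell\le m$ and $0<\eta\le1/16$. Suppose that the gaps $\beta_j=b_{j+1}-b_j$ are integers smaller than $2^B$, and put $L=B+\log_2\log_2(1/\eta)$. Then $Y_m$ has an $\eta$-accurate formulation of size $O(BL\,m\log\ell)$ with $O(Lm)$ three-dimensional cones.*

Equally spaced thresholds correspond, after scaling, to $B=1$.

*Proof.* Use $\lceil m/\ell\rceil$ blocks of $k\le\ell$ observations. With $\boldsymbol\theta$ sorted and $T\ge\sum_it_i$, the set $D$ is described by
$$q_{ij}(u):=u^2-\theta_iu+t_i+\Lambda_j\ge0\qquad(u\in I_j,\ i\in[k],\ 0\le j\le\ell).\tag{4}$$
We build a system that is solvable whenever (4) holds, and that implies $q_{ij}\ge-\eta$ on $I_j$.

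**End intervals and endpoints.** For $j=0$, condition (4) holds exactly when $q_{i0}(u)-\mu(b_1-u)$ is nonnegative on $\mathbb R$ for some $\mu\ge0$. This takes one cone per observation. The case $j=\ell$ is symmetric. We also impose (4) at both endpoints of every bounded $I_j$, using Corollary 1(ii) twice.

**Families of intervals.** Let $f_0$ be the largest number of the form $2^{-2^\kappa}$, with $\kappa$ a positive integer, that is at most $\sqrt\eta$. Put $f_{r+1}=\sqrt{f_r}$ until the value $1/2$ is reached, and $f_{r+1}=3f_r/2$ afterwards.

For $1\le j<\ell$, whenever $f_r<\beta_j/2$, consider the intervals
$$b_j+[f_r,f_{r+1}]\qquad\text{and}\qquad b_{j+1}-[f_r,f_{r+1}].$$
They cover $I_j$ except for a piece of length $f_0$ at each end. Group them into *families* according to $r$, the side, and the parity of $j$. There are $O(L)$ families.

The intervals of a family have a common length $\rho$. Each lies at distance at least $\delta$ from both ends of its $I_j$, where $\delta=f_r$ if $f_r\le1/4$ and $\delta=f_r/2$ otherwise. In both cases,
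$$\rho^2\le\delta^2+2\delta.\tag{5}$$

**Constraints for one family.** Write
$$q_{ij}[u,u']=uu'-\theta_i(u+u')/2+t_i+\Lambda_j.$$
For each $i$, introduce $(d_{i0},d_{i1},d_{i2})$ in the cone $d_{i0},d_{i2}\ge0$, $d_{i1}^2\le d_{i0}d_{i2}$. For every interval $[u_j,u_j']\subseteq I_j$ of the family, impose
$$q_{ij}(u_j)\ge d_{i0},\qquad q_{ij}[u_j,u_j']\ge d_{i1},\qquad q_{ij}(u_j')\ge d_{i2}.\tag{6}$$

Within a family, $u_j$ and $u'_j$ are fixed translates of $b_j$, or of $b_{j+1}$. Each of the three systems in (6) therefore has the form $\tilde t_i+\tilde c_j\ge b_j\theta_i$, possibly after shifting the index $j$. Here $\tilde t_i$ and $\tilde c_j$ are affine in $O(1)$ variables, and $\tilde c_j$ is left free for unused indices. By Corollary 1(ii), the family costs size $O(B\ell\log\ell)$ and $k$ cones.

**The system implies (4) up to $\eta$.** For $\alpha\in[0,1]$,
$$q_{ij}\big((1-\alpha)u_j+\alpha u_j'\big)=(1-\alpha)^2q_{ij}(u_j)+2\alpha(1-\alpha)q_{ij}[u_j,u_j']+\alpha^2q_{ij}(u_j').$$
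This is nonnegative by (6) and the cone constraint. Each uncovered piece has length $f_0$, and $q_{ij}$ is nonnegative at both of its ends. Hence $q_{ij}\ge-f_0^2/4\ge-\eta$ there.

**Condition (4) makes the system solvable.** Fix a family and an index $i$, and put $\xi=\theta_i/2$. Then
$$q_{ij}[u,u']=(u-\xi)(u'-\xi)+q_{ij}(\xi).$$
In particular, $q_{ij}[u,u']\ge\min\{q_{ij}(u),q_{ij}(u')\}$ when $\xi\notin[u,u']$. If no interval of the family contains $\xi$, then $\boldsymbol d_i=\boldsymbol0$ satisfies (6).

Otherwise let $\xi\in[u_h,u_h']$, and choose
$$\boldsymbol d_i=\big((u_h-\xi)^2,\ (u_h-\xi)(u_h'-\xi),\ (u_h'-\xi)^2\big).$$
This vector lies in the cone and has entries at most $\rho^2$. It satisfies (6) for $j=h$ because $q_{ih}(\xi)\ge0$.

Any other index $j$ of the family has the same parity as $h$. The endpoint $e$ of $I_j$ nearest to $\xi$ thus satisfies $|e-\xi|\ge1$. For $u\in[u_j,u_j']$, (4) and (5) give
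$$q_{ij}(u)=q_{ij}(e)+(u-\xi)^2-(e-\xi)^2\ge\delta^2+2\delta\ge\rho^2.$$
So (6) holds for $j$ as well.

Finally, taking $\boldsymbol\theta=\boldsymbol0$, $\boldsymbol\Lambda=\boldsymbol0$, $\boldsymbol d_i=(1,0,1)$ and large $t_i$ gives a solution interior to all cones. Proposition 1 gives size $O(BL\,\ell\log\ell)$ per block. ∎

The two groups in (1) need at most $m/\ell+2$ blocks in total. The same bound therefore holds for (1), in addition to the equations $v_i=\boldsymbol w^\top\boldsymbol x_i$ that contain the data.

## 3 Lower bounds

Throughout this section, $\psi(v)=v^2$.

### 3.1 The logarithm is necessary

Counting faces gives no bound here, since one second-order cone already has infinitely many. We instead intersect the formulation with three constraints that break it into many components.

**Proposition 5.** *There are absolute constants $c,\eta_0>0$ with the following property. Let $m,\ell\ge2$ and $b_j=j$. Consider a system of linear and quadratic equations and weak inequalities, not necessarily convex. Suppose that its projection $R$ satisfies*
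$$\{(\boldsymbol v,\boldsymbol N,s)\in Y_m:\boldsymbol v\in[1,\ell]^m\}\subseteq R\subseteq\operatorname{cl\,conv}Y_m-(\boldsymbol0,\boldsymbol0,m\eta_0).$$
*Then the total number $\sigma$ of its variables and constraints is at least $cm\log\ell$.*

Second-order cones and binary restrictions can each be written with at most two such constraints.

*Proof.* Put $A(\boldsymbol N)=\sum_j(2j-1)N_j$. We first show that, on $\operatorname{cl\,conv}Y_m$,
$$\operatorname{dist}(\boldsymbol v,\mathbb Z^m)^2\le2\big(s-A(\boldsymbol N)\big)+2\big(s-\|\boldsymbol v\|^2\big).\tag{7}$$
Write a point of $\operatorname{conv}Y_m$ as the mean of a random point of $Y_m$, whose predictions $V_i$ are assigned to intervals $I_{J_i}$. Then $A(\boldsymbol N)=\mathbb E\|\boldsymbol J\|^2$ and $V_i^2-J_i^2\ge(V_i-J_i)^2$. The two differences in (7) are therefore at least $\mathbb E\|\boldsymbol V-\boldsymbol J\|^2$ and $\mathbb E\|\boldsymbol V-\boldsymbol v\|^2$, respectively. This proves (7) on the convex hull, and continuity extends it to the closure.

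Let $\Pi$ be a uniformly random orthogonal projection of rank $d=\lceil m/2\rceil$. For fixed $\boldsymbol y\neq\boldsymbol0$, the probability that $\|\Pi\boldsymbol y\|<\|\boldsymbol y\|/2$ is at most $e^{-m/25}$ (Dasgupta and Gupta, 2003, Lemma 2.2).

An integer vector with $\|\boldsymbol y\|\le2\delta\sqrt m$ has $\ell_1$-norm at most $h=\lfloor4\delta^2m\rfloor$. There are at most $\binom{2m+h}{h}$ such vectors, which is less than $e^{m/25}$ for a small absolute constant $\delta\in(0,1)$. We can thus fix $\Pi$ with $\|\Pi\boldsymbol y\|\ge\|\boldsymbol y\|/2$ for all of them. Set $\varepsilon=\delta/8$ and $\eta_0=\varepsilon^2/4$.

The set $\Pi[1,\ell]^m$ is covered by at most $(3\ell/\varepsilon)^d$ balls of radius $\varepsilon\sqrt m$. One of them, with center $\boldsymbol o$, contains the images of at least $\ell^m(\varepsilon/(3\ell))^d$ points of $[\ell]^m$. Call these points *selected*. Add to the system the constraints
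$$s\le A(\boldsymbol N),\qquad s\le\|\boldsymbol v\|^2,\qquad\|\Pi\boldsymbol v-\boldsymbol o\|^2\le\varepsilon^2m.$$
Every selected point extends to a solution, with $N_j=|\{i:v_i\ge j\}|$ and $s=\|\boldsymbol v\|^2$. By (7), every solution has $\operatorname{dist}(\boldsymbol v,\mathbb Z^m)\le\varepsilon\sqrt m$.

No solution has $\boldsymbol v$ at distance exactly $\delta\sqrt m$ from a selected point $\boldsymbol v'$. Otherwise, round $\boldsymbol v$ to a nearest integer vector and subtract $\boldsymbol v'$. The result $\boldsymbol y$ satisfies
$$\tfrac78\delta\sqrt m\le\|\boldsymbol y\|\le\tfrac98\delta\sqrt m,\qquad\|\Pi\boldsymbol y\|\le\tfrac38\delta\sqrt m,$$
contradicting the choice of $\Pi$. Each connected component of the solution set therefore contains extensions of fewer than $e^{m/25}$ selected points. Hence there are at least $\ell^{\lfloor m/2\rfloor}e^{-O(m)}$ components.

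Turn each inequality into an equation by adding a squared slack variable. A real variety in $\mathbb R^r$ defined by polynomials of degree at most two has at most $2\cdot3^{r-1}$ components (Milnor, 1964). Here $r\le\sigma+3$, so
$$\sigma\ge\lfloor m/2\rfloor\log_3\ell-O(m).$$
Together with $\sigma\ge m$, this proves the claim. ∎

**Remark 2.** The bound persists when only $\boldsymbol w$, the total loss and the $\ell$ disparities $\Delta_j$ in (1) are retained. Take $m$ unprotected observations with $\boldsymbol x_i=\boldsymbol e_i\in\mathbb R^m$, one protected observation with $\boldsymbol x=\boldsymbol0$, and zero responses. Then $-(m+1)\Delta_j=N_j^0-mN_j^1\le N^0_j$, with equality at the integer points used above. The proof applies with $-(m+1)\boldsymbol\Delta$ in place of $\boldsymbol N$.

### 3.2 Exact formulations with individual losses

The formulation of Deza et al. has an epigraph variable for each observation, so it also accommodates arbitrary nonnegative weights on the losses. It describes
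$$Z_m=\operatorname{cl\,conv}\Big\{\Big(\boldsymbol v,\sum_i\boldsymbol z_i,\boldsymbol s\Big):(v_i,\boldsymbol z_i,s_i)\in X,\ i\in[m]\Big\}.$$
Although $Z_m$ lies in dimension $2m+\ell$, nearly all of their cones are needed.

**Proposition 6.** *For any thresholds, an exact formulation of $Z_m$ by three-dimensional second-order cones and finitely many linear constraints has at least $m\ell$ cones.*

A second-order cone of dimension $e\ge3$ splits into $e-2$ three-dimensional ones, so larger cones do not reduce the order of the size.

*Proof.* **Points and inequalities.** Fix $\varepsilon>0$ smaller than every gap. For $i\in[m]$, $j\in[\ell]$ and $0\le f<\varepsilon$, define $p_{ij}(f)\in Z_m$ as follows. Observation $i$ is at $b_j+f$ and is assigned to $I_j$. All others are at $b_1$ and are assigned to $I_0$. Every loss equals the squared prediction.

For $j\in[\ell]$ and $\boldsymbol g\in(0,\varepsilon)^m$, put
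$$\xi_i=b_j+g_i,\qquad\omega_i=(\xi_i-b_1)^{-2},\qquad\Lambda_h=\max_i\{1-\omega_i\operatorname{dist}(\xi_i,I_h)^2\}.$$
Then $\Lambda_0=0$ and $\Lambda_j=1$. The inequality
$$\sum_i\omega_i(s_i-2\xi_iv_i+\xi_i^2)+\boldsymbol\Lambda[\boldsymbol N]\ge m\tag{8}$$
is valid, since each observation contributes at least one. Its slack at $p_{ij}(f)$ is $\omega_i(f-g_i)^2$. If all $g_i$ are equal, it is also tight at $p_{i'j'}(0)$ for every $i'$ and every $j'>j$.

**Factorization.** Write the formulation as $U_r\succeq0$ on an affine space, where the $U_r$ are affine symmetric matrices of order one or two. Restrict to the affine hull of the feasible set, and compress each block to its range at a relative interior point. The system is then strictly feasible.

By conic duality, the slack of (8) equals $\sum_r\langle A_r^j(\boldsymbol g),U_r\rangle$ for some $A_r^j(\boldsymbol g)\succeq0$. Evaluating at a strictly feasible point shows that these multipliers are locally bounded in $\boldsymbol g$.

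Compress block $r$ further to the span of the ranges of all its multipliers. Some finite sum of them is then positive definite, so $U_r$ is bounded over the lifts of any bounded subset of $Z_m$. These compressions preserve the slack identity and create no new blocks of order two.

Choose semialgebraic lifts of the curves $p_{ij}(f)$, and let $U_r^{ij}(f)$ be their blocks. Semialgebraic choices exist, and a semialgebraic function of one variable is continuous and either constant or strictly monotone on some interval $(0,\varepsilon)$ (van den Dries, 1998). After decreasing $\varepsilon$, each $U_r^{ij}$ is therefore continuous and of constant rank on $(0,\varepsilon)$. It has a limit at zero, denoted $U_r^{ij}(0)$. If its rank is one, its range is either constant or an injective function of $f$. In the latter case we say that it *rotates*.

**Each threshold needs $m$ cones.** Fix $j$ and $\gamma\in(0,\varepsilon)$. Choose a sequence $\boldsymbol g\to(\gamma,\dots,\gamma)$ with the following property: whenever $i\ne i'$ and both $U_r^{ij}$ and $U_r^{i'j}$ rotate, the matrices $U_r^{ij}(g_i)$ and $U_r^{i'j}(g_{i'})$ have different ranges. By injectivity, this excludes only a null set of vectors $\boldsymbol g$. Pass to a subsequence along which $A_r^j(\boldsymbol g)\to A_r^\gamma$ for all $r$.

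The limiting inequality has positive slack at $p_{ij}(0)$ and zero slack at $p_{ij}(\gamma)$. Hence, for each $i$, some block $r=r(i,j)$ satisfies
$$\langle A_r^\gamma,U_r^{ij}(0)\rangle>0,\qquad\langle A_r^\gamma,U_r^{ij}(\gamma)\rangle=0.$$
By constancy of rank, $U_r^{ij}(\gamma)\neq0$. The block must therefore have order two, with $A_r^\gamma$ and $U_r^{ij}(\gamma)$ both of rank one. Moreover, $U_r^{ij}$ rotates, since a constant range would make both inner products zero.

Suppose that $r(i,j)=r(i',j)=r$ with $i\ne i'$. Far along the sequence, $A_r^j(\boldsymbol g)$ is nonzero and orthogonal to both $U_r^{ij}(g_i)$ and $U_r^{i'j}(g_{i'})$. Their ranges then coincide, a contradiction. So the $m$ blocks are distinct.

**Different thresholds need different cones.** For each $j$, two values $\gamma\neq\gamma'$ yield the same tuple $(r(i,j))_i$, because there are finitely many tuples. Fix this tuple. For $r=r(i,j)$, rotation shows that $A_r^\gamma$ and $A_r^{\gamma'}$ have different kernels, so their sum is positive definite.

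Both limiting inequalities are tight at $p_{i'j'}(0)$ for $j'>j$. It follows that $U_r^{i'j'}(0)=0$. Since $U^{i'j'}_{r(i',j')}(0)\ne0$, we obtain $r(i,j)\ne r(i',j')$. Thus all $m\ell$ blocks are distinct. ∎

## 4 Extension to mixed-integer formulations

The compression carries over to the exact training problem.

**Corollary 2.** *Let $\psi(v)=v^2$, $b_j=j$, $2\le\ell\le m$ and $M\ge\ell$, and fix $\eta>0$. The set $Y_m\cap\{\|\boldsymbol v\|_\infty\le M\}$ has an exact mixed-binary formulation of size $O(m\log\ell)$ whose continuous relaxation lies in $\operatorname{cl\,conv}Y_m-(\boldsymbol0,\boldsymbol0,m\eta)$. Every mixed-binary formulation of this set has size $\Omega(m\log\ell)$.*

*Proof.* For each block of $k\le\ell$ observations, feed the predictions and the thresholds into a sorting network on $k+\ell$ wires. Attach a label variable to each input. Replace each comparator by a binary switch that either keeps or exchanges its two value–label pairs. All values and labels are bounded, so a switch takes $O(1)$ linear constraints.

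Require the output values to be sorted and the output labels to be $1,\dots,k+\ell$. The label $r_j$ of threshold $b_j$ is then its position in the merged list, with ties broken arbitrarily. The block contributes $k-(r_j-j)$ to $N_j$. Adding $s\ge\|\boldsymbol v\|^2$ gives an exact formulation.

Intersecting it with the formulation of Proposition 4 gives the stated relaxation. The lower bound is Proposition 5. ∎

## 5 Conclusion

For least squares with $2\le\ell\le m$ equally spaced thresholds, the convex hull behind the strong relaxation of fair regression has formulation size $\Theta(m\log\ell)$ at every sufficiently small fixed accuracy. Higher accuracy costs at most a factor of $\log\log(1/\eta)$. If both exactness and the individual losses are required, the original size $\Theta(m\ell)$ is optimal.

We have not determined whether the aggregated least squares hull has an exact formulation of near-linear size. The constants in our construction are also large, and we make no claim of faster solution times on coarse grids.

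## References

- Agarwal, A., Dudík, M., and Wu, Z. S. (2019). Fair regression: Quantitative definitions and reduction-based algorithms. *ICML*.
- Aggarwal, A., Klawe, M., Moran, S., Shor, P., and Wilber, R. (1987). Geometric applications of a matrix-searching algorithm. *Algorithmica* 2.
- Ajtai, M., Komlós, J., and Szemerédi, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica* 3.
- Batcher, K. E. (1968). Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*.
- Ben-Or, M. (1983). Lower bounds for algebraic computation trees. *STOC*.
- Dasgupta, S., and Gupta, A. (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22.
- Deza, A., Gómez, A., and Atamtürk, A. (2024). Fair and accurate regression: Strong formulations and algorithms. arXiv:2412.17116.
- Fawzi, H. (2019). On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming* 175.
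- Goemans, M. X. (2015). Smallest compact formulation for the permutahedron. *Mathematical Programming* 153.
- Gouveia, J., Parrilo, P. A., and Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38.
- Kaibel, V., and Pashkovich, K. (2011). Constructing extended formulations from reflection relations. *IPCO*.
- Kim, J., Tawarmalani, M., and Richard, J.-P. P. (2022). Convexification of permutation-invariant sets and an application to sparse principal component analysis. *Mathematics of Operations Research* 47.
- Kwan, M., Sauermann, L., and Zhao, Y. (2022). Extension complexity of low-dimensional polytopes. *Transactions of the AMS* 375.
- Lucet, Y. (1997). Faster than the fast Legendre transform, the linear-time Legendre transform. *Numerical Algorithms* 16.
- Luedtke, J. (2008). New formulations for optimization under stochastic dominance constraints. *SIAM Journal on Optimization* 19.
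- Meng, X., Gómez, A., and Mazumder, R. (2026). Computation of least trimmed squares: A branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584.
- Milnor, J. (1964). On the Betti numbers of real varieties. *Proceedings of the AMS* 15.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Vielma, J. P., and Nemhauser, G. L. (2011). Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Mathematical Programming* 128.
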